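\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak g}
\newcommand{\gc}{\mathfrak g_{\C}}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fu}{\mathfrak u}
\newcommand{\fh}{\mathfrak h}
\newcommand{\M}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\bH}{\mathbf H}
\newcommand{\bW}{\mathbf W}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
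\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Special Lagrangian cycles from balanced varieties]
{Special Lagrangian Cycles from Balanced Varieties, and Their Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $G\subset GL_n(\R)$ be an algebraic group closed under transposition, such
as the gauge group of a neural network. We sweep the regular part of its
balanced variety through $\C^n$ by the compact form of $G$. If the Lie algebra
of $G$ is trace-free, each component closes up to a special Lagrangian integral
cycle. In general, the construction gives an explicit Lagrangian Brakke flow
that crosses its singularities with no sudden loss of mass. We then prove a
universality theorem, using the cycles that come from linear networks of depth
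three. Every closed semialgebraic subset of $\R^k$ is an affine section of a
special Lagrangian cone, and it is both the $k$-th Almgren stratum and a density
superlevel set of a reducible special Lagrangian cycle in some flat $\C^n$.
\end{abstract}

\maketitle

\section{Overview}

This paper explains why \emph{balancedness} produces calibrated geometry, and
shows how complicated that geometry can be. Kotwal and Menon \cite{KM} found a
matrix version of the Harvey--Lawson cone in the Deep Linear Network (DLN). We
show that it is one instance of a construction that needs only a group of
symmetries. The construction applies to nonlinear networks, extends across all
singularities, and solves mean curvature flow when it does not solve the minimal
surface equation. We also show that the matrix cones are rich enough to encode
every finite system of non-strict polynomial inequalities.

\subsection{Main results}

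We equip $\C^n$ with the Hermitian product $\langle z,w\rangle=\sum\bar z_jw_j$,
the symplectic form $\omega=\operatorname{Im}\langle\cdot,\cdot\rangle$, and the
form $\Omega=dz_1\wedge\cdots\wedge dz_n$. A \emph{special Lagrangian cycle} of
phase $\theta$ is an integer rectifiable $n$-current in $\C^n$, of locally finite
mass and without boundary, that is calibrated by
$\operatorname{Re}(e^{-i\theta}\Omega)$. Such a current is area-minimizing
\cite{HL}.

A \emph{gauge algebra} is the Lie algebra $\g$ of an algebraic subgroup
$G\subset GL_n(\R)$ that is closed under transposition. We write
$\g=\fk\oplus\fp$ for its decomposition into antisymmetric and symmetric
matrices. The Lie algebra $\fu=\fk\oplus i\fp$ generates a compact connected
group $U\subset U_n$, namely the identity component of $G_\C\cap U_n$.

A \emph{level} is a linear map $\lambda:\g\to\R$ that vanishes on $\fk$ and on
$[\g,\g]$. Both $0$ and the trace $\Tr$ are levels. The \emph{balanced variety}
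at level $\lambda$ is
\begin{equation}
  \M_\lambda:=\bigl\{x\in\R^n\ \big|\ x^TBx=\lambda(B)\text{ for all }B\in\fp\bigr\}.
  \label{eq:balanced}
\end{equation}
A point $x\in\R^n$ is \emph{regular} if $\dim\g x$ takes its largest possible
value. Let $\M_\lambda^\circ$ be the set of regular points of $\M_\lambda$, which
may be empty, and define
\begin{equation}
  L_\lambda:=U\cdot\M_\lambda^\circ\subset\C^n .
  \label{eq:sweep}
\end{equation}

\begin{theorem}
  \label{thm:cycle}
  Let $\g$ be a gauge algebra consisting of trace-free matrices, and let
  $\lambda$ be a level. Each connected component $M$ of $\M_\lambda^\circ$ is a
  submanifold of $\R^n$. With multiplicity one and a suitable orientation,
  $U\cdot M$ is a special Lagrangian cycle in $\C^n$, with support
  $\overline{U\cdot M}$ and phase
  \[
    \theta=\frac\pi2\operatorname{codim}M .
  \]
  It is a cone when $\lambda=0$.
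\end{theorem}

No assumption is made on the stabilizers of the action. To apply the theorem to
the DLN, fix $N\geq2$ and $d=p+q\geq 1$, and set
\begin{equation}
  L^{p,q}:=\left\{\bW\in GL_d(\C)^N\ \middle|\
  \begin{aligned}
    &W_kW_k^*=W_{k+1}^*W_{k+1},\quad 1\leq k<N,\\
    &W_N\cdots W_1\text{ is Hermitian of signature }(p,q)
  \end{aligned}\right\}.
  \label{eq:signature}
\end{equation}
The manifold $L^{d,0}$ is the cone $L_+$ of \cite{KM}.

\begin{corollary}
  \label{cor:dln}
  If $q=0$ or $N$ is odd, then $L^{p,q}$ defines a special Lagrangian cycle
  $\mathcal C^{p,q}$ in $M_d(\C)^N$, with support $\overline{L^{p,q}}$.
\end{corollary}

The leaves $L_Q$ of \cite{KM} are unitary images of $L_+$. They therefore extend
across the low-rank locus as special Lagrangian integral currents, a point left
open in \cite[\S4]{KM}.

When the trace does not vanish on $\g$, it becomes the velocity of the level under
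mean curvature flow.

\begin{theorem}
  \label{thm:flow}
  Let $\g$ be any gauge algebra, let $\lambda$ be a level, and set
  \[
    L_t:=L_{\lambda-2t\Tr},\qquad t\in\R .
  \]
  Each $L_t$ is empty or an immersed Lagrangian submanifold, and
  $\cH^n(L_t\cap B_\rho(z))\leq C\rho^n$ uniformly in $t$, $z$ and $\rho$. The
  mean curvature vector $\bH$ is locally square integrable on $\C^n\times\R$. For
  almost every $t$, it is the generalized mean curvature of $L_t$, regarded as a
  varifold of multiplicity one in all of $\C^n$. For all $t_1<t_2$ and
  $f\in C^1_c(\C^n\times\R)$,
  \begin{equation}
    \int_{L_{t}}f\,d\cH^n\,\bigg|_{t=t_1}^{t=t_2}
    =\int_{t_1}^{t_2}\!\!\int_{L_t}
    \bigl(\partial_tf+\nabla f\cdot\bH-f|\bH|^2\bigr)\,d\cH^n\,dt .
    \label{eq:brakke}
  \end{equation}
  Thus $L_t$ is an integral Brakke flow for which Brakke's inequality is an
  equality. A nonempty $L_\lambda$ is minimal if and only if $\g$ is trace-free.
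\end{theorem}

These flows do pass through singularities. In Proposition~\ref{prop:polygons} we
give, for odd $m\geq3$, a compact embedded Lagrangian in $\C^{4m+2}$ that becomes
singular at least $2^{m-1}$ times, and is smooth and embedded again after each of
these times.

Our last result concerns the fine structure of area-minimizing currents. Let
$\Theta(T,z)$ denote the density of such a current $T$ at $z$. The \emph{Almgren
stratum} $\mathcal S^j(T)$ is the set of points of $\spt T$ at which no tangent
cone is invariant under a $(j+1)$-dimensional space of translations.

\begin{theorem}
  \label{thm:universal}
  Let $S\subset\R^k$ be a closed semialgebraic set.
  \begin{enumerate}
    \item[(a)] There are an integer $n$, an affine isometric embedding
    $\iota:\R^k\to\C^n$, and a special Lagrangian cycle $C$ that is a cone, such
    that
    \[
      \spt C\cap\iota(\R^k)=\iota(S).
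    \]
    \item[(b)] For every integer $l>k$ there are integers $n'$ and $\nu$, an
    affine isometric embedding $\iota':\R^k\to\C^{n'}$, and a special Lagrangian
    cycle $T$ in $\C^{n'}$, such that
    \[
      \mathcal S^k(T)=\cdots=\mathcal S^{l-1}(T)
      =\{z:\Theta(T,z)\geq2\nu+1\}=\iota'(S).
    \]
  \end{enumerate}
  The supports of $C$ and $T$ are semialgebraic.
\end{theorem}

For example, every finite simplicial complex is an Almgren stratum of an entire
area-minimizing current in a Euclidean space. The cone $C$ is a sum of products
of planes with cones $\mathcal C^{p,q}$ of depth three, and $T$ is the sum of a
cylinder over $C$ and two planes with multiplicity $\nu$. Thus $T$ is reducible,
and its full singular set is larger than $\iota'(S)$. We do not prove that $S$
can be the entire singular set.

\subsection{Gauge symmetry: from networks to calibrations}

Let $\R^n$ be the parameter space of a network, and suppose that its loss $E$ is
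differentiable and invariant under $\exp\g$. Then $\nabla E(x)\cdot Bx=0$ for all
$B\in\fp$, so the quantities $x^TBx$ are conserved by the gradient flow of $E$
\cite{DHL,Kunin}. Hence training preserves each variety $\M_\lambda$. By the real
Kempf--Ness theorem, $\M_0$ consists of the parameters that have least norm in
their orbit \cite{RS}; see \cite{LM} for linear networks and \cite{LNV} for ReLU
networks. Three examples show what the trace condition means.

\emph{Linear networks.} Let $W_k$ be a real $d_k\times d_{k-1}$ matrix, and let
the group change the basis in each hidden layer. The balanced varieties are
\[
  W_kW_k^T-W_{k+1}^TW_{k+1}=a_kI,\qquad 1\leq k<N,
\]
and the flow of Theorem~\ref{thm:flow} is $a_k(t)=a_k-2t(d_{k-1}-d_{k+1})$. It is
static when the widths have period two. For constant width and $\lambda=0$, the
cone $L_0$ consists of the invertible balanced complex tuples with real product.
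It contains the whole real balanced manifold.

\emph{ReLU networks.} The group multiplies the parameters entering a hidden neuron
by $c>0$ and those leaving it by $c^{-1}$. Its Lie algebra is trace-free when
every hidden neuron has as many incoming as outgoing parameters.

\emph{Attention.} An attention head depends on its $h\times D$ query and key
matrices through $W_Q^TW_K$. The symmetry $(W_Q,W_K)\mapsto(gW_Q,g^{-T}W_K)$ is
nonabelian and always trace-free. When $h\leq D$, the balanced pairs of rank $h$
are regular, so the head carries a special Lagrangian cone.

The velocity in Theorem~\ref{thm:flow} also appears in noisy training. If $E$ is
smooth and $dx=-\nabla E\,dt+\sqrt2\,d\beta$ for a standard Brownian motion
$\beta$, then It\^o's formula shows that $x^TBx-2t\Tr B$ is a local martingale.
Thus isotropic noise gives the level the same drift as mean curvature flow run
backwards in time.

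\subsection{Geometric analysis and earlier work}

\begin{remark}[Lagrangians with symmetry]
  The smooth part of our construction has many precedents. For tori, it gives
  the examples of Harvey and Lawson \cite{HL}, Joyce \cite{Joyce}, and Mironov
  \cite{Mironov,MP}. Konno \cite{Konno} and Ochiai \cite{Ochiai} sweep parts of a
  special Lagrangian by groups that act perpendicularly to it, and Ochiai allows
  nonabelian groups. For free actions, the smooth statement is also close to the
  reduction principle of Goldstein and Gross \cite{Goldstein,Gross}, applied to a
  real locus in the quotient. Theorem~\ref{thm:cycle} adds that every gauge
  algebra is allowed, and that no boundary appears where the orbits degenerate.
\end{remark}

\begin{remark}[Flows through singularities]
  Lee and Wang \cite{LW1,LW2} joined shrinkers to expanders to obtain Brakke flows
  without mass loss. Their examples correspond to $\dim\g=1$. Yamamoto
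  \cite{Yamamoto} gave toric versions with several singular times, and Konno
  \cite{Konno} constructed smooth flows by moving the level of a moment map. The
  linear motion of the level is taken from these works. To our knowledge, the
  continuation through the singularities of an arbitrary nonabelian action is
  new. We make no claim that this continuation is unique.
\end{remark}

\begin{remark}[Prescribed singularities]
  For a holomorphic chain, the superlevel sets of the density are complex
  analytic; Siu \cite{Siu} proved this for all closed positive currents.
  Theorem~\ref{thm:universal} rules out an analogue for special Lagrangian cycles,
  whose superlevel sets can be compact and can have boundaries, corners and cusps.
  In general, $\mathcal S^j(T)$ is known to be $j$-rectifiable \cite{NV}.

  Simon \cite{Simon} and Liu \cite{LiuGraph,LiuFractal,LiuSimon} prescribe the
  entire singular set, which may be a graph or a fractal. They do so by adapting
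  a smooth Riemannian metric to the example. We prescribe a single stratum, but
  the metric is flat, and the current is complete and explicit.
\end{remark}

\begin{remark}[Conic programs]
  For a Hermitian matrix $A$ and odd $N$, the tuple $(A,\ldots,A)$ lies in
  $\overline{L_+}$ exactly when $A$ is positive semidefinite. The feasible sets of
  semidefinite programs are therefore affine preimages of the matrix
  Harvey--Lawson cone. The indefinite cones $\mathcal C^{p,q}$ remove the
  restriction to convex sets. We reach them by the Schur complement method that
  underlies symmetric determinantal representations of polynomials
  \cite{HMV,Quarez}.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:slice} describes $L_\lambda$ locally and proves that its frontier
has codimension at least two. Section~\ref{sec:proofs} contains the proofs of
Theorems~\ref{thm:cycle} and~\ref{thm:flow} and of Corollary~\ref{cor:dln}.
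Theorem~\ref{thm:universal} is proved in Section~\ref{sec:sections}.

\section{Slice decomposition}
\label{sec:slice}

We use the following standard facts about semialgebraic sets \cite{BCR,vdD}.
A semialgebraic set contains a smooth semialgebraic submanifold of the same
dimension, and every smooth semialgebraic submanifold is real analytic. A
semialgebraic surjection has a semialgebraic section, and a semialgebraic map on a
manifold is smooth on a dense open set. Finally, if $A$ has dimension at most $a$,
then
\begin{equation}
  \cH^a(A\cap B_\rho(z))\leq C\rho^a\qquad\text{for all $z$ and $\rho$},
  \label{eq:growth}
\end{equation}
where $C$ can be chosen uniformly in a semialgebraic family
\cite[Chapter~5]{YC}. The group $U$, the sets \eqref{eq:balanced} and
\eqref{eq:sweep}, and their components and closures are semialgebraic.

Extend $\lambda$ complex linearly to $\gc=\g\otimes\C=\fu\oplus i\fu$, and set
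\begin{equation}
  \cN_\lambda:=\bigl\{z\in\C^n\ \big|\
  \langle z,\xi z\rangle=\lambda(\xi)\text{ for all }\xi\in\gc\bigr\}.
\end{equation}
Since $\lambda$ vanishes on commutators, $\cN_\lambda$ is the zero set of an
equivariant moment map for $U$. It is invariant under $U$ and under complex
conjugation, and $\cN_\lambda\cap\R^n=\M_\lambda$.

Let $\cR\subset\C^n$ be the set where $\dim_\C\gc z$ is maximal, and let
$Z=\C^n\setminus\cR$. Then $Z$ is a proper complex algebraic subset, so $\cR$ is
open, dense and connected. Since $\R^n$ is Zariski dense in $\C^n$, we have
$\M_\lambda^\circ=\M_\lambda\cap\cR$.

For $z\in\cN_\lambda$, define the stabilizer and the slice
\[
  \fh_z:=\{\xi\in\fu:\xi z=0\},\qquad \cV_z:=(\gc z)^\perp .
\]
The stabilizer group $U_z$, and hence $\fh_z$, preserves the decomposition
$\C^n=\gc z\oplus\cV_z$.

\begin{lemma}
  \label{lem:slice}
  Let $z\in\cN_\lambda$.
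  \begin{enumerate}
    \item[(i)] The space $\fu z$ is isotropic, and $\gc z=\fu z\oplus i\fu z$. In
    particular, $\dim_\C\gc z=\dim\fu-\dim\fh_z$.
    \item[(ii)] We have $z\in\cR$ if and only if $\fh_z$ acts as zero on $\cV_z$.
    \item[(iii)] If $z\in\cR$, then $\Tr\xi=0$ for every $\xi\in\gc$ that
    annihilates some point of $\cR$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $\xi,\eta\in\fu$,
  \[
    \langle\xi z,\eta z\rangle-\langle\eta z,\xi z\rangle
    =-\langle z,[\xi,\eta]z\rangle=-\lambda([\xi,\eta])=0 .
  \]
  Thus $\fu z$ is isotropic, and so it is orthogonal to $i\fu z$ for the real inner
  product. This proves (i). It also shows that the stabilizer of $z$ in $\gc$ is
  $\fh_\C:=\fh_z\otimes\C$.

  Let $\mathfrak m$ be a complement of $\fh_\C$ in $\gc$. For small $s\in\cV_z$, we
  have $\C^n=\mathfrak m(z+s)\oplus\cV_z$ and
  $\fh_\C(z+s)=\fh_\C s\subset\cV_z$. Hence
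  \[
    \dim_\C\gc(z+s)=\dim_\C\gc z+\dim_\C\fh_\C s .
  \]
  The points $e^\eta(z+s)$, with $\eta\in\mathfrak m$ and $s$ small, fill a
  neighborhood of $z$, and this neighborhood meets $\cR$. The maximal orbit
  dimension is therefore attained at some $z+s$. This proves (ii).

  Now let $z\in\cR$ and $\xi\in\fh_z$. Then $\xi$ vanishes on $\cV_z$. On $\gc z$,
  it is the complexification of an antisymmetric operator on $\fu z$. Thus
  $\Tr\xi=0$. The stabilizer of $e^\eta(z+s)$ in $\gc$ is conjugate to $\fh_\C$, so
  the trace vanishes on the stabilizers of all points near $z$. The stabilizers
  form a holomorphic vector bundle over the connected manifold $\cR$, and (iii)
  follows from the identity theorem.
\end{proof}

We need the local normal form of Marle and Guillemin--Sternberg
\cite[Proposition~2.5]{SL}. In our setting it says the following. For
$z\in\cN_\lambda$, a $U$-invariant neighborhood of the orbit $Uz$ is
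equivariantly diffeomorphic to a neighborhood of the zero section in
$U\times_{U_z}\bigl((\fu/\fh_z)^*\times\cV_z\bigr)$, in such a way that $z$
corresponds to $[I,0,0]$ and $\cN_\lambda$ corresponds to
\begin{equation}
  U\times_{U_z}\bigl\{(0,s)\ \big|\
  \langle s,\xi s\rangle=0\text{ for all }\xi\in\fh_z\bigr\}.
  \label{eq:normal-form}
\end{equation}

For $x\in\M_\lambda$, let $(\fp x)^\perp$ denote the orthogonal complement in
$\R^n$, and define the Lagrangian plane
\begin{equation}
  \Lambda_x:=(\fp x)^\perp\oplus i\,\fp x .
  \label{eq:plane}
\end{equation}
Since $\fu x$ is isotropic, $\fk x\subset(\fp x)^\perp$. Therefore
$\Lambda_x=(\fp x)^\perp+\fu x$.

\begin{proposition}
  \label{prop:sheets}
  Each connected component $M$ of $\M_\lambda^\circ$ is a submanifold of $\R^n$
  with $T_xM=(\fp x)^\perp$. The map
  \[
    \Phi:U\times\M_\lambda^\circ\longrightarrow\cR,\qquad\Phi(u,x)=ux,
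  \]
  is proper, and the image of its differential at $(u,x)$ is $u\Lambda_x$.

  Consequently, $L_\lambda$ and each $U\cdot M$ are closed in $\cR$. Near each of
  their points, they are finite unions of analytic Lagrangian submanifolds, any
  two of which meet in a set of $\cH^n$-measure zero.
\end{proposition}

We call these submanifolds \emph{sheets}.

\begin{proof}
  Let $x\in\M_\lambda^\circ$. By Lemma~\ref{lem:slice}(ii), the equations in
  \eqref{eq:normal-form} are vacuous. Thus $\cN_\lambda$ is a submanifold near
  $x$, of the same dimension as $\fu x\oplus\cV_x$. Its tangent space lies in the
  kernel of the differential of the moment map, which is
  \[
    \{v:\omega(\xi x,v)=0\text{ for all }\xi\in\fu\}=\fu x\oplus\cV_x ,
  \]
  and so equals this kernel. Now $\M_\lambda$ is the fixed set of complex
  conjugation on $\cN_\lambda$. It is therefore a submanifold near $x$, and its
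  tangent space consists of the real vectors in the kernel. These form
  $(\fp x)^\perp$.

  The image of $d\Phi$ is $u(\fu x+T_xM)=u\Lambda_x$, so $\Phi$ has constant rank
  $n$. It is proper because $U$ is compact and $\M_\lambda^\circ$ is closed in
  $\cR$; the same holds for its restriction to $U\times M$. Cover a fiber
  $\Phi^{-1}(z)$ by finitely many charts given by the constant rank theorem. Their
  images are analytic Lagrangian submanifolds through $z$. By properness, they
  cover the image of $\Phi$ near $z$. After discarding repeated germs and
  shrinking the neighborhood, any two of them meet in a proper analytic subset.
\end{proof}

The next proposition is what allows us to cross the singularities.

\begin{proposition}
  \label{prop:frontier}
  For every gauge algebra and every level $\lambda$,
  \[
    \dim\bigl((U\cdot\M_\lambda)\cap Z\bigr)\leq n-1,
    \qquad
    \dim\bigl(\overline{L_\lambda}\cap Z\bigr)\leq n-2 .
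  \]
\end{proposition}

\begin{proof}
  Since $U$ is compact, $U\cdot\M_\lambda$ is closed, and it contains
  $\overline{L_\lambda}$. Let $\Sigma\subset(U\cdot\M_\lambda)\cap Z$ be a nonempty
  smooth semialgebraic submanifold. After passing to an open subset, we may assume
  that $\dim\fh_z$ is constant on $\Sigma$, and that $z=u(z)x(z)$ for smooth maps
  $u:\Sigma\to U$ and $x:\Sigma\to\M_\lambda$. Fix $z\in\Sigma$ and
  $v\in T_z\Sigma$.

  Differentiating $x^TBx=\lambda(B)$ gives $D_vx\in(\fp x)^\perp$. Hence
  \[
    v=u\bigl((u^{-1}D_vu)x+D_vx\bigr)\in u\Lambda_x ,
  \]
  and $T_z\Sigma$ is isotropic.

  Next, the spaces $\fh_z$ form a smooth vector bundle over $\Sigma$. Extend
  $\xi\in\fh_z$ to a local section and differentiate $\xi(z)z=0$. We obtain
  $\xi v=-(D_v\xi)z\in\gc z$. Thus $\xi$ annihilates the component of $v$ in
  $\cV_z$. Let $\cV_z^0\subset\cV_z$ be the common kernel of $\fh_z$, and let $c$
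  be its complex codimension in $\cV_z$. We have shown that $T_z\Sigma$ is an
  isotropic subspace of $\gc z\oplus\cV_z^0$, which is a complex vector space of
  dimension $n-c$. Therefore
  \[
    \dim\Sigma\leq n-c .
  \]
  Since $z\in Z$, Lemma~\ref{lem:slice}(ii) gives $c\geq1$. This proves the first
  bound.

  Suppose that $c=1$. Then some $\xi\in\fh_z$ acts by a nonzero scalar on the line
  orthogonal to $\cV_z^0$ in $\cV_z$, and the equation $\langle s,\xi s\rangle=0$
  forces $s\in\cV_z^0$. By \eqref{eq:normal-form}, every point of $\cN_\lambda$
  near $z$ has a stabilizer of dimension $\dim\fh_z$. By
  Lemma~\ref{lem:slice}(i), all these points lie in $Z$. Hence
  $z\notin\overline{L_\lambda}$. So if $\Sigma\subset\overline{L_\lambda}\cap Z$,
  then $c\geq2$, which proves the second bound.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We remove the set $Z$ with the following cutoff functions.

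\begin{lemma}
  \label{lem:cutoff}
  Let $A\subset\C^n$ be semialgebraic of dimension at most $a$, where $a\geq1$.
  Let $\Gamma\subset\C^n$ be compact with $\cH^{a-1}(\Gamma)=0$. There are smooth
  functions $\chi_j:\C^n\to[0,1]$ that vanish near $\Gamma$, converge to $1$ off
  $\Gamma$, and satisfy $\int_A|\nabla\chi_j|\,d\cH^a\to0$.
\end{lemma}

\begin{proof}
  Cover $\Gamma$ by finitely many open balls $B_{\rho_i}(z_i)$ with
  $z_i\in\Gamma$, $\rho_i<1/j$, and $\sum\rho_i^{a-1}<1/j$. For each $i$, take a
  smooth function with values in $[0,1]$ that vanishes on $B_{\rho_i}(z_i)$,
  equals $1$ outside $B_{2\rho_i}(z_i)$, and has gradient at most $2/\rho_i$. Let
  $\chi_j$ be their product. By \eqref{eq:growth}, the integral is at most
  $C\sum\rho_i^{a-1}$.
\end{proof}

\subsection{Special Lagrangian cycles}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
  By Proposition~\ref{prop:sheets}, $M$ is a submanifold, and
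  $r:=\operatorname{codim}M=\dim\fp x$ for all $x\in M$. By \eqref{eq:plane}, an
  orthonormal basis of $\Lambda_x$ is obtained from one of $\R^n$ by multiplying
  $r$ of its vectors by $i$. On an orthonormal basis of $u\Lambda_x$, the form
  $\Omega$ therefore takes the value
  \begin{equation}
    \pm\, i^{\,r}\det u .
    \label{eq:phase}
  \end{equation}
  Since $\fu$ is trace-free and $U$ is connected, $\det u=1$. Thus $i^{-r}\Omega$
  restricts to a real unit volume form on every sheet of $U\cdot M$. We use it to
  orient the sheet.

  By \eqref{eq:growth}, integration over $U\cdot M$ defines an integer rectifiable
  current $T$ of locally finite mass, with support $\overline{U\cdot M}$. It is
  calibrated by $\operatorname{Re}(i^{-r}\Omega)$. Locally in $\cR$, it is the sum
  of its sheets, so $\partial T=0$ in $\cR$.

  Let $\psi$ be a smooth $(n-1)$-form with compact support in $\C^n$. By
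  Proposition~\ref{prop:frontier}, Lemma~\ref{lem:cutoff} applies with
  $A=U\cdot M$, $a=n$, and $\Gamma=\overline A\cap Z\cap\spt\psi$. The support of
  $\chi_j\psi$ meets $\overline A$ in a compact subset of $\cR$. Hence
  \[
    0=T\bigl(d(\chi_j\psi)\bigr)=T(\chi_j\,d\psi)+T(d\chi_j\wedge\psi)
    \longrightarrow T(d\psi).
  \]
  Thus $\partial T=0$ in $\C^n$. If $\lambda=0$, then $M$ is invariant under
  positive scaling, and so is $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dln}]
  The group $\mathcal G=GL_d(\C)^{N-1}$ acts faithfully on $M_d(\C)^N$ by
  $(g\cdot\bW)_k=g_kW_kg_{k-1}^{-1}$, where $g_0=g_N=I$. The adjoint of $g$ is
  $(g_k^*)_k$. Consider the antiunitary involution
  \[
    \sigma(W_1,\ldots,W_N):=(W_N^*,\ldots,W_1^*).
  \]
  An orthonormal basis of its fixed space identifies $M_d(\C)^N$ with $\C^n$,
  $n=Nd^2$, and $\sigma$ with complex conjugation. We have
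  $\sigma g\sigma=\bigl((g_{N-k}^*)^{-1}\bigr)_k$. Thus the real matrices in
  $\mathcal G$ form an algebraic group closed under transposition, and $\gc$ is
  the Lie algebra of $\mathcal G$. Moreover, $U=U_d^{N-1}$, and $\cN_0$ is defined
  by the equations $W_kW_k^*=W_{k+1}^*W_{k+1}$. An element $(\xi_k)\in\gc$ has
  trace $\sum_k(d\Tr\xi_k-d\Tr\xi_k)=0$.

  Tuples of invertible matrices have trivial stabilizer, so they lie in $\cR$. The
  matrices in a tuple of $\cN_0$ all have the same rank. If it is less than $d$,
  the orthogonal projection $\xi_1$ onto $\ker W_1^*=\ker W_2$ gives a nonzero
  element of the stabilizer. Hence $\M_0^\circ$ consists of the invertible balanced
  tuples fixed by $\sigma$. The product of such a tuple is Hermitian, and its
  signature is constant on each component of $\M_0^\circ$.

  Write $\Delta(A):=(A,\ldots,A)$. Let $M$ be the component that contains the
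  connected set of all $\Delta(A)$ with $A$ Hermitian of signature $(p,q)$. Since
  $q=0$ or $N$ is odd, the map $A\mapsto A^N$ is a bijection from the Hermitian
  matrices of signature $(p,q)$ to themselves. This gives
  $U\cdot M\subset L^{p,q}$. Conversely, two invertible balanced tuples with the
  same product lie in one orbit of $U$, by \cite[Proposition~2.1]{KM} and
  uniqueness of the polar decomposition. Thus $U\cdot M=L^{p,q}$, and
  Theorem~\ref{thm:cycle} applies.
\end{proof}

\begin{remark}
  The construction also gives cones with smooth immersed links. Let $\R^n$ be any
  orthogonal sum of even-dimensional irreducible representations of $SL_2(\R)$,
  with inner products for which the group is closed under transposition. No
  nonzero element of $\mathfrak{su}_2$ has a kernel on $\C^n$. Hence every nonzero
  point of $\M_0$ is regular, and the link of $L_0$ is compact.
\end{remark}

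\subsection{Mean curvature flow}

The mean curvature vectors at all levels are the values of a single ambient vector
field.

\begin{lemma}
  \label{lem:field}
  Suppose that $L_\lambda\neq\emptyset$ for some level $\lambda$. There is a unique
  smooth vector field $Y$ on $\cR$ such that
  \begin{equation}
    Y(z)\in\gc z,\qquad
    \langle Y(z),\xi z\rangle=-\Tr\xi\quad\text{for all }\xi\in\gc .
    \label{eq:field}
  \end{equation}
  For every level $\lambda$, the mean curvature vector of each sheet of
  $L_\lambda$ is $Y$. Wherever it is defined, the time-$s$ flow of $Y$ maps
  $L_\lambda$ into $L_{\lambda-2s\Tr}$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:slice}(iii), the rule $\xi z\mapsto-\Tr\xi$ is a well-defined
  linear functional on $\gc z$ for every $z\in\cR$. These spaces form a smooth
  vector bundle, so \eqref{eq:field} determines a smooth field $Y$. By uniqueness,
  $Y$ commutes with $U$ and with complex conjugation. Along its integral curves,
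  \[
    \frac d{ds}\langle z,\xi z\rangle
    =\langle Y,\xi z\rangle+\overline{\langle Y,\xi^*z\rangle}=-2\Tr\xi .
  \]
  Its flow therefore maps $\M_\lambda^\circ$ into $\M_{\lambda-2s\Tr}^\circ$, and
  the last assertion follows from $U$-equivariance.

  The mean curvature of a Lagrangian submanifold is $\bH=i\nabla\vartheta$, where
  $\vartheta$ is its Lagrangian angle \cite{HL}. By equivariance, it is enough to
  compute it at a real point $x$, on the sheet parametrized by $\Phi$ near
  $(I,x)$. Formula \eqref{eq:phase} did not use the trace condition, and it gives
  \[
    \vartheta(\Phi(u,x'))=\arg\det u+\frac{\pi r}2\pmod\pi .
  \]
  Hence $d\vartheta$ vanishes on $(\fp x)^\perp$, and $d\vartheta(iBx)=\Tr B$ for
  $B\in\fp$. Thus $\nabla\vartheta=iy$, where $y\in\fp x$ and $y\cdot Bx=\Tr B$.
  The vector $\bH=-y$ satisfies \eqref{eq:field} for $\xi\in\fp$. It also does so
  for $\xi\in\fk$, because $\fk x\perp\fp x$. Therefore $\bH=Y(x)$.
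\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
  We may assume that some $L_t$ is nonempty. The first assertions follow from
  Proposition~\ref{prop:sheets} and \eqref{eq:growth}. By \eqref{eq:field}, $Y$
  vanishes identically if $\g$ is trace-free, and vanishes nowhere otherwise. This
  proves the criterion for minimality.

  \emph{Step 1: the first variation.} Let $t$ be a time at which $|\bH|$ is
  integrable over bounded subsets of $L_t$, and let $X$ be a compactly supported
  $C^1$ vector field on $\C^n$. Apply Lemma~\ref{lem:cutoff} with $A=L_t$ and
  $\Gamma=\overline{L_t}\cap Z\cap\spt X$. The first variation formula on the
  sheets gives
  \[
    \int_{L_t}\operatorname{div}_{L_t}(\chi_jX)\,d\cH^n
    =-\int_{L_t}\chi_jX\cdot\bH\,d\cH^n .
  \]
  Letting $j\to\infty$, we see that $\bH$ is the generalized mean curvature of
  $L_t$ in $\C^n$. If $\g$ is trace-free, then $L_t$ is constant and $\bH=0$, so
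  the proof is complete. From now on, assume that $\g$ is not trace-free.

  \emph{Step 2: the flow in $\cR$.} Apply Lemma~\ref{lem:field} forward and
  backward in time. On a compact subset of $\cR$, and for small $|s|$, the set
  $L_{t+s}$ is then the image of $L_t$ under the flow of $Y$. Since $Y=\bH$ is
  normal to $L_t$, we have $\operatorname{div}_{L_t}Y=-|\bH|^2$. The area formula
  gives \eqref{eq:brakke} for $f\in C^1_c(\cR\times\R)$.

  \emph{Step 3: the track and its frontier.} Choose $B_0\in\fp$ with $\Tr B_0=1$,
  and set
  \[
    \tau(z):=\tfrac12\bigl(\lambda(B_0)-\langle z,B_0z\rangle\bigr),
    \qquad
    \mathcal L:=\bigcup_{t\in\R}L_t\subset\C^n .
  \]
  Then $\tau=t$ on $L_t$, and $\mathcal L$ is semialgebraic of dimension $n+1$.
  Since $d\tau(Y)=1$ and $Y$ is normal to $L_t$, the coarea formula reads
  \begin{equation}
    d\cH^{n+1}=|\bH|\,d\cH^n\,dt\qquad\text{on }\mathcal L .
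    \label{eq:coarea}
  \end{equation}

  We claim that
  \begin{equation}
    \dim\bigl(\overline{\mathcal L}\cap Z\bigr)\leq n-1 .
    \label{eq:track}
  \end{equation}
  By compactness of $U$, every fiber $\overline{\mathcal L}\cap\{\tau=t\}$ lies in
  $U\cdot\M_{\lambda-2t\Tr}$. By the first bound in
  Proposition~\ref{prop:frontier}, it meets $Z$ in dimension at most $n-1$. By
  Hardt's triviality theorem \cite[Theorem~9.3.2]{BCR}, the pair
  $(\C^n,\mathcal L)$ is a topological product along $\tau$ over each interval in
  the complement of a finite subset of $\R$. For $t$ in such an interval,
  $\overline{\mathcal L}\cap\{\tau=t\}=\overline{L_t}$. By the second bound, this
  fiber meets $Z$ in dimension at most $n-2$. Together these prove
  \eqref{eq:track}.

  \emph{Step 4: removal of the singular set.} Let $f\in C^1_c(\C^n\times\R)$, and
  let $K\subset\C^n$ be a closed ball that contains the spatial support of $f$. By
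  \eqref{eq:track}, Lemma~\ref{lem:cutoff} applies with $A=\mathcal L$, $a=n+1$,
  and $\Gamma=\overline{\mathcal L}\cap Z\cap K$. The spatial support of $\chi_jf$
  meets $\overline{\mathcal L}$ in a compact subset of $\cR$. Step~2 therefore
  gives
  \begin{equation}
    \begin{split}
    \int_{L_t}\chi_jf\,d\cH^n\,\bigg|_{t=t_1}^{t=t_2}
    ={}&\int_{t_1}^{t_2}\!\!\int_{L_t}
    \chi_j\bigl(\partial_tf+\nabla f\cdot\bH-f|\bH|^2\bigr)\,d\cH^n\,dt\\
    &+\int_{t_1}^{t_2}\!\!\int_{L_t}f\,\nabla\chi_j\cdot\bH\,d\cH^n\,dt .
    \end{split}
    \label{eq:cut}
  \end{equation}
  By \eqref{eq:coarea}, the last term is bounded by
  $\sup|f|\int_{\mathcal L}|\nabla\chi_j|\,d\cH^{n+1}$, which tends to zero. By
  \eqref{eq:coarea} and \eqref{eq:growth}, the functions $\partial_tf$ and
  $\nabla f\cdot\bH$ are integrable. Thus all terms in \eqref{eq:cut} are bounded
  in $j$, except possibly the one containing $|\bH|^2$. Taking $f\geq0$ and using
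  Fatou's lemma, we find that $|\bH|^2$ is locally integrable on $\C^n\times\R$.
  Dominated convergence in \eqref{eq:cut} now gives \eqref{eq:brakke} for every
  $f$. Finally, Step~1 applies for almost every $t$.
\end{proof}

The following example uses the description of polygons by frames due to Hausmann
and Knutson \cite{HK}.

\begin{proposition}
  \label{prop:polygons}
  For every odd $m\geq3$, Theorem~\ref{thm:flow} gives a flow in $\C^{4m+2}$ that
  is nonempty exactly on an interval $(-\infty,t_*)$. At all but finitely many
  times in this interval, $L_t$ is a compact embedded submanifold. At $2^{m-1}$ or
  more of the remaining times, its mean curvature is unbounded.
\end{proposition}

\begin{proof}
  Let $SL_2(\R)\times(\R^\times)^{2m+1}$ act on $(\R^2)^{2m+1}$ by
  $w_j\mapsto c_jgw_j$. At time $t$, the complex level set is
  \[
    |w_j|^2=a_j-4t,\qquad\sum_jw_jw_j^*\in\R I .
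  \]
  If we identify $\R^2$ with $\C$, its real points describe the closed planar
  polygons with edges $w_j^2$ of lengths $a_j-4t$. Take $a_1,\ldots,a_m$ close to
  $2$ and the other $a_j$ close to $1$, and set $t_*=\frac14\min a_j$.

  Let $t<t_*$. If an element of $U$ other than the identity fixes a point of the
  level set, then the $w_j$ are eigenvectors of a nonscalar unitary matrix. They
  then lie on two orthogonal lines, so that
  \begin{equation}
    \sum_j\varepsilon_j(a_j-4t)=0\qquad\text{for some signs }\varepsilon_j .
    \label{eq:wall}
  \end{equation}
  For a real point, this means that the polygon lies on a line. All other polygons
  are regular, and such polygons exist for every $t<t_*$. There are no regular
  points for $t\geq t_*$. Since $\sum\varepsilon_j$ is odd, \eqref{eq:wall} holds
  at only finitely many times.

  At any other time, $U$ acts freely on the level set, and $L_t$ is compact. If
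  $v\in U$ maps one real point to another, then so does $\bar v$, and freeness
  gives $v=\bar v$. Hence any two points in a fiber of $\Phi$ are related by a
  symmetry $(u,x)\mapsto(uv^{-1},vx)$ of $\Phi$. There is thus one sheet through
  each point, and $L_t$ is embedded.

  Let $J$ be one of the $2^{m-1}$ subsets of $\{1,\ldots,m\}$ with
  $\delta:=2|J|-m>0$. Set $\varepsilon_j=1$ for $j\in J$ and $\varepsilon_j=-1$
  otherwise. Then \eqref{eq:wall} holds at a time $t_J$ for which $4t_J$ is close
  to $1-\delta/(m+1-\delta)$. In particular, $t_J<t_*$. For generic $a_j$, these
  times are distinct. At time $t_J$, let $x$ be a real point with $w_j\in\R e_1$
  for $j\in J$ and $w_j\in\R e_2$ otherwise. Its polygon consists of two straight
  chains, each with at least two edges. Bending both chains slightly, so that they
  shorten equally, shows that $x\in\overline{L_{t_J}}$. The element
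  $\xi:w_j\mapsto(\diag(1,-1)-\varepsilon_jI)w_j$ annihilates $x$ and has trace
  $-2\sum\varepsilon_j\neq0$. By \eqref{eq:field},
  $|\bH(z)|\geq|\Tr\xi|/|\xi z|$, which tends to infinity as $z\to x$.
\end{proof}

\section{Closures and affine sections}
\label{sec:sections}

In this section the depth is $N=3$. For a real symmetric matrix $A$, let $n_+(A)$
and $n_-(A)$ be the numbers of positive and negative eigenvalues. If $A$ has size
$p+q$, then
\begin{equation}
  \Delta(A)\in\spt\mathcal C^{p,q}
  \quad\Longleftrightarrow\quad
  n_+(A)\leq p\ \text{ and }\ n_-(A)\leq q .
  \label{eq:diagonal}
\end{equation}
Indeed, if the inequalities hold, then $A$ is a limit of matrices $A'$ of
signature $(p,q)$, and $\Delta(A')\in L^{p,q}$. Conversely, if
$\Delta(A)\in\overline{L^{p,q}}$, then $A^3$ is a limit of Hermitian matrices of
signature $(p,q)$, and $n_\pm(A)=n_\pm(A^3)$.

The next lemma turns a polynomial inequality into a condition of this form, with
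no auxiliary variables.

\begin{lemma}
  \label{lem:pencil}
  Let $F(x)$ be a symmetric $m\times m$ matrix of real polynomials on $\R^k$. There
  are an integer $q\geq0$ and a symmetric matrix $A(x)$ of size $m+2q$, with
  entries affine in $x$, such that
  \[
    n_\pm(A(x))=n_\pm(F(x))+q\qquad\text{for all }x\in\R^k .
  \]
  Consequently, $F(x)$ is positive semidefinite if and only if
  $\Delta(A(x))\in\spt\mathcal C^{m+q,q}$.
\end{lemma}

\begin{proof}
  We use induction on the degree $\delta$ of $F$. There is nothing to prove if
  $\delta\leq1$. Otherwise, write $F(x)=F(0)+\sum_ix_iF_i(x)$, where each $F_i$ is
  symmetric of degree less than $\delta$. Let $B(x)$ and $D(x)$ be the
  $km\times m$ matrices obtained by stacking the blocks $x_iI_m$ and
  $\frac12F_i(x)$, respectively. The matrix
  \[
    \widetilde F:=
    \begin{pmatrix}
      F(0)&B^T&D^T\\
      B&0&-I\\
      D&-I&0
    \end{pmatrix}
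  \]
  has degree less than $\delta$. Its lower right $2km\times2km$ block is
  invertible of signature $(km,km)$, and the Schur complement of this block is
  \[
    F(0)+B^TD+D^TB=F .
  \]
  Hence $n_\pm(\widetilde F(x))=n_\pm(F(x))+km$ for all $x$, and the induction
  hypothesis applies to $\widetilde F$. The last assertion follows from
  \eqref{eq:diagonal}.
\end{proof}

We use three elementary properties of special Lagrangian cycles of phase zero.
Their products have phase zero. Their sums involve no cancellation, so densities
add and the support of a sum is the union of the supports. Finally, an isotropic
subspace that is not Lagrangian lies in a special Lagrangian plane of phase zero.
To see this, extend an orthonormal basis of the subspace to a unitary basis, and
multiply the last vector by a suitable unit complex number.

\begin{proof}[Proof of Theorem~\ref{thm:universal}(a)]
  By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, the closed semialgebraic
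  set $S$ is a finite union $S_1\cup\cdots\cup S_b$, where each $S_\alpha$ is
  defined by finitely many polynomial inequalities $f\geq0$. Apply
  Lemma~\ref{lem:pencil} to the diagonal matrix formed by these polynomials. We
  obtain a cone $\mathcal C_\alpha$ of the form $\mathcal C^{p,q}$, in a space
  $\C^{n_\alpha}$, and an affine map $e_\alpha:\R^k\to\C^{n_\alpha}$, such that
  \[
    e_\alpha^{-1}(\spt\mathcal C_\alpha)=S_\alpha .
  \]
  Choose unitary coordinates in which $\mathcal C_\alpha$ has phase zero. The
  tuples $\Delta(A)$, with $A$ real symmetric, form an isotropic subspace that is
  not Lagrangian. Hence the image of $e_\alpha$ lies in a special Lagrangian plane
  $\Pi_\alpha$ of phase zero through the origin.

  Set $n=n_1+\cdots+n_b+k$, and define
  \[
    C:=\sum_{\alpha=1}^b
    \Pi_1\times\cdots\times\Pi_{\alpha-1}\times\mathcal C_\alpha\times
    \Pi_{\alpha+1}\times\cdots\times\Pi_b\times\R^k .
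  \]
  By Corollary~\ref{cor:dln}, this is a special Lagrangian cycle of phase zero in
  $\C^n$, and it is a cone. Let $\mathsf G$ be the Gram matrix of the linear part
  of $(e_1,\ldots,e_b)$. For small $\epsilon>0$, the affine map
  \[
    \iota(x):=\bigl(\epsilon e_1(x),\ldots,\epsilon e_b(x),\,
    (I-\epsilon^2\mathsf G)^{1/2}x\bigr)
  \]
  is an isometric embedding. The point $\iota(x)$ lies in the support of the
  $\alpha$-th summand exactly when $x\in S_\alpha$. This proves (a).
\end{proof}

To pass from a section to a stratum, we add two planes that meet along
$\iota(\R^k)$. Extra factors then give many translation symmetries at every point
that does not lie on all three pieces.

\begin{proof}[Proof of Theorem~\ref{thm:universal}(b)]
  We may assume that $l\geq2$. Keep the notation of part (a). The plane
  $\Pi':=\Pi_1\times\cdots\times\Pi_b\times\R^k$ contains $\iota(\R^k)$. Let $F$ be
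  the orthogonal complement in $\Pi'$ of the direction space of $\iota(\R^k)$, and
  set
  \[
    \Pi'':=\iota(\R^k)+e^{i\pi/(n-k)}F .
  \]
  With a suitable orientation, $\Pi''$ is an affine special Lagrangian plane of
  phase zero. Since $n-k\geq3$, we have $\Pi'\cap\Pi''=\iota(\R^k)$.

  Similarly, orient $R:=\R^l$ and $R':=e^{i\pi/l}\R^l$ as special Lagrangian
  planes of phase zero in $\C^l$. They meet only at the origin. In $\C^{3l}$, set
  \[
    P_0:=R'\times R\times R,\qquad
    P_1:=R\times R'\times R,\qquad
    P_2:=R\times R\times R' .
  \]
  Any two of these planes meet in dimension $l$, while $P_0\cap P_1\cap P_2=\{0\}$.
  Choose an integer $\nu\geq\Theta(C,0)$, and define
  \begin{equation}
    T:=C\times P_0+\nu\,\Pi'\times P_1+\nu\,\Pi''\times P_2,
    \qquad
    \iota'(x):=(\iota(x),0).
    \label{eq:T}
  \end{equation}
  Then $T$ is a special Lagrangian cycle in $\C^{n+3l}$. By part (a), the points
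  that lie in the supports of all three summands form exactly $\iota'(S)$.

  By the monotonicity formula, the density of an area-minimizing cone is largest
  at its vertex. Thus each summand in \eqref{eq:T} has density at most $\nu$
  everywhere. The first has density at least $1$ on its support. Hence
  $\Theta(T,\cdot)\geq2\nu+1$ on $\iota'(S)$, and $\Theta(T,\cdot)\leq2\nu$
  elsewhere.

  Let $z\in\spt T\setminus\iota'(S)$. Near $z$, the current $T$ agrees with the sum
  of at most two of the summands. That sum is invariant under an $l$-dimensional
  space of translations, and so is every tangent cone at $z$. Therefore
  $z\notin\mathcal S^{l-1}(T)$.

  Now let $z\in\iota'(S)$. After passing to a subsequence of scales, any tangent
  cone of $T$ at $z$ is a sum $T_0+T_1+T_2$ of tangent cones of the three summands.
  Suppose that it is invariant under translation by $v$. Then
  \[
    \sum_{i=0}^2\Theta(T_i,v)=\sum_{i=0}^2\Theta(T_i,0).
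  \]
  Since $\Theta(T_i,v)\leq\Theta(T_i,0)$, equality holds for each $i$, and so
  $v\in\spt T_i$ for each $i$. The component of $v$ in $\C^{3l}$ lies in
  $P_0\cap P_1\cap P_2$ and is zero. Its component in $\C^n$ is parallel to both
  $\Pi'$ and $\Pi''$, and hence to $\iota(\R^k)$. The translation symmetries of the
  tangent cone thus have dimension at most $k$, and $z\in\mathcal S^k(T)$.

  We have shown that
  $\mathcal S^{l-1}(T)\subset\iota'(S)\subset\mathcal S^k(T)$. The strata increase
  with their index, so all these sets are equal.
\end{proof}

\section*{Use of AI}
This manuscript, including its proofs, was prepared by an AI system.

\end{document}
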